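# The Possible Orders of Convergence of the Newton–Steffensen Method for Subanalytic Variational Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a strongly regular solution of a subanalytic variational inclusion, the Newton–Steffensen method satisfies an error estimate with a rational exponent. We ask which finite numbers occur as its true order of convergence, the R-order of Ortega and Rheinboldt. In one variable they are the square roots of the rationals greater than one. In two or more variables every real number greater than one occurs. For semialgebraic data with rational coefficients in three or more variables, the orders are exactly the numbers greater than one with a $\Pi^1_1$ lower cut. Those attained as exact orders on an open set of starting points are precisely the limit computable ones. The orders over the rationals that are at least three already occur for polynomial complementarity problems. No algorithm can decide whether Newton's method for a regular piecewise polynomial system in three variables has order 2 or order 1000, although the best one-step exponent is computable.

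**AMS Subject Classification Codes:** 65H10, 65K15, 49J53, 14P15, 03D35

**Key Words:** variational inclusion, subanalytic function, Newton's method, Steffensen's method, R-order, complementarity problem, undecidability.

## 1. Introduction

Given $f:\mathbb R^n\to\mathbb R^n$, the complementarity problem asks for $x\ge0$ with $f(x)\ge0$ and $\langle x,f(x)\rangle=0$. With the normal cone to the orthant it reads

$$0\in f(x)+N_{\mathbb R^n_+}(x).\tag{1.1}$$

This is an instance of the variational inclusion

$$0\in F(x)+H(x)+G(x),\tag{1.2}$$

where $F$ is locally Lipschitz and subanalytic, $H$ has divided differences, and $G$ is set-valued. To approximate a solution $x^\star$, Argyros and Hilout [1] proposed the method

$$0\in F(x_k)+H(x_k)+\big(V_k+[g_1(x_k),g_2(x_k);H]\big)(x_{k+1}-x_k)+G(x_{k+1}).\tag{1.3}$$

Here $V_k$ belongs to the Clarke Jacobian $\partial^\circ F(x_k)$, and the node maps $g_1,g_2$ fix $x^\star$. For (1.1), with $F=f$, this is Josephy's method [15]. For $H=0$ and $G=\{0\}$ it is Newton's method

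$$x_{k+1}=x_k-V_k^{-1}F(x_k).\tag{1.4}$$

Bolte, Daniilidis and Lewis [6] proved that at a regular root, (1.4) satisfies

$$\|x_{k+1}-x^\star\|\le C\|x_k-x^\star\|^{1+\gamma}\tag{1.5}$$

for a positive *rational* $\gamma$. The theory was extended to inclusions in [7] and to (1.3) in [1], whose last section refines the constants and the exponent. Later work obtains superlinear convergence under weaker regularity [9], and for modified methods at nonisolated solutions [8].

These results bound the speed from below. The best exponent in (1.5) reflects the worst single step, which a sequence need not meet often. The true speed is measured by the R-order $\rho$ [18]. Our question is the following.

*Does subanalyticity also make $\rho$ rational, or at least algebraic? If not, which numbers occur?*

One might expect algebraic numbers. The classical R-orders obtained from coupled error estimates are spectral radii [22], and the attraction rate of a dominant superattracting holomorphic germ in two variables is a quadratic integer [12]. Under the strong regularity assumptions of Section 3, we find the following finite values.

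| Data | Dimension | Possible R-orders $\rho>1$ |
|---|---|---|
| subanalytic | $n=1$ | those with $\rho^2\in\mathbb Q$ |
| subanalytic | $n\ge2$ | all real numbers |
| semialgebraic, rational coefficients | $n\ge3$ | the $\Pi^1_1$ numbers |

The last class contains $e$, $\pi$, and numbers that cannot be computed even with an oracle for the halting problem. Every value in the table is attained by (1.4) for a $C^1$ equation whose Jacobian at the root is the identity. We also determine the exact orders seen on open sets of starting points when the coefficients are rational and $n\ge3$.

We know of no earlier determination of these values. The closest results come from dynamics. Bell, Diller and Jonsson [3] found a rational map with transcendental dynamical degree, and an irrational rotation drives their example, as it does our planar one. Hochman and Meyerovitch [14] characterized the entropies of multidimensional shifts of finite type by a computability property, and theirs is the model for our classification.

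We borrow the encoding of machines by planar piecewise affine maps from Moore [17] and Koiran, Cosnard and Garzon [16]; see [4] for its use in stability problems. The link between infinite trees and recurring computations is due to Harel [13]. The undecidability theorem for Newton's method in [5] concerns the set of convergent starting points, in a different model of computation. Our main new ingredients are an identity that embeds such piecewise affine maps exactly in Newton's iteration, and a program that prescribes the frequency of slow steps.

Section 2 recalls the notions of order, subanalyticity and computability that we need. Section 3 treats real coefficients and Section 4 treats rational coefficients.

## 2. Background material

The norm is Euclidean, $\mathbb B_r(x)$ is a closed ball, and $t_+=\max\{t,0\}$. We write $a\asymp b$ when $a/b$ lies between two positive constants.

**Definition 1.** Let $x_k\to x^\star$ and put $L_k=\log(1/\|x_k-x^\star\|)$. The *order* of the sequence is
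$$\liminf_{k\to\infty}L_k^{1/k}.$$
It is $+\infty$ if the sequence is eventually constant, and it is *exact* if the lower limit is a limit. The *R-order* of a method at $x^\star$ is the infimum of the orders of all its sequences that converge to $x^\star$.

Deleting finitely many terms does not change the order. For $p>1$, the root factor $\limsup\|x_k-x^\star\|^{1/p^k}$ is $0$ when $p$ is below the order and $1$ when $p$ is above it. So this is the R-order of [18, Chapter 9].

Bounded subanalytic sets are globally subanalytic, and the latter class is closed under first-order definitions [11].

**Lemma 2** ([11], [6]).

1. *A globally subanalytic function on $(0,\varepsilon)$ is analytic for small $t>0$. It either vanishes there or equals $ct^p(1+o(1))$, with $c\ne0$ and $p\in\mathbb Q$.*
2. *If $F$ is locally Lipschitz and subanalytic, then*
$$F(x)-F(x^\star)-V(x-x^\star)=o(\|x-x^\star\|)$$
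*as $x\to x^\star$, uniformly for $V\in\partial^\circ F(x)$.*

A set or map is *over $\mathbb Q$* if it, or its graph, is semialgebraic and described by polynomials with rational coefficients. First-order statements about such objects are decidable. An algebraic point of a nonempty set over $\mathbb Q$ can be computed [2].

**Definition 3.** A set of rationals is $\Sigma^1_1$ if membership can be written as "there is a sequence of integers such that $\Phi$", where $\Phi$ is a decidable condition preceded by quantifiers over integers. Complements of $\Sigma^1_1$ sets are called $\Pi^1_1$.

A real $\rho$ is a *$\Pi^1_1$ number* if $\{p\in\mathbb Q:p\le\rho\}$ is $\Pi^1_1$. It is *limit computable* if it is the limit of a computable sequence of rationals.

Every limit computable number is a $\Pi^1_1$ number. So is $3+\sum_{e\in\mathcal O}4^{-e}$, where $\mathcal O$ is a $\Pi^1_1$-complete set of positive integers. This last number is not arithmetical.

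A *tree* is a set of finite sequences of natural numbers that is closed under taking initial segments. We use Kleene's normal form [21, Chapter 16].

**Lemma 4.** *A set $E\subset\mathbb Q$ is $\Sigma^1_1$ if and only if there are trees $\mathcal T_r$ such that "$\sigma\in\mathcal T_r$" is decidable in $(r,\sigma)$, and $r\in E$ exactly when $\mathcal T_r$ has an infinite branch.*

## 3. Order of convergence of method (1.3)

We call the problem *regular* at the solution $x^\star$ if the following conditions hold.

**($\mathcal P0$)** Near $x^\star$, $F$ is Lipschitz, $H$ is $C^1$, and $g_1,g_2$ are continuous, with $g_i(x^\star)=x^\star$. Moreover $[x,y;H]\to H'(x^\star)$ as $x,y\to x^\star$.

**($\mathcal P1$)** The maps $F,H,g_1,g_2,[\cdot,\cdot;H]$ and $G$ have subanalytic graphs, and that of $G$ is closed.

**($\mathcal P2$)** For every $V\in\partial^\circ F(x^\star)$, the inverse of
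$$y\mapsto F(x^\star)+H(x^\star)+(V+H'(x^\star))(y-x^\star)+G(y)$$
has a single-valued Lipschitz localization around $(0,x^\star)$.

Condition ($\mathcal P2$) is Robinson's strong regularity [20]. It strengthens the pseudo-Lipschitz hypothesis of [1] so that $x_k$ and $V_k$ determine the next iterate locally.

The *one-step order* $q$ is the supremum of the exponents $1+\gamma$ for which (1.5) holds, with some $C$, for all consecutive iterates sufficiently near $x^\star$.

**Theorem 5.** *For a regular problem, $q$ is rational or infinite, and $1<q\le\rho$.*

*(a) For $n=1$, the finite R-orders that occur are exactly the numbers $\rho>1$ with $\rho^2\in\mathbb Q$.*

*(b) Let $n\ge2$, let $q>1$ be rational, and let $\rho\ge q$ be real. There is a semialgebraic $C^1$ map $F:\mathbb R^n\to\mathbb R^n$, with $F(0)=0$ and $F'(0)=I$, for which (1.4) has one-step order $q$ and R-order $\rho$. For $n=2$, every sequence started at a sufficiently small $x_0\ne0$ has exact order $\rho$.*

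Given rationals $1<q<\bar q$, we write throughout

$$\Theta(\alpha)=q^{\alpha}\,\bar q^{\,1-\alpha},\qquad 0\le\alpha\le1.\tag{3.1}$$

This function decreases from $\bar q$ to $q$.

The first assertion of the theorem is essentially known [6, 9]. We prove it in the form needed later.

**Proposition 6.** *For a regular problem there are rationals $0<\delta\le\varepsilon$ with the following property. For $x\in\mathbb B_\delta(x^\star)$ and $V\in\partial^\circ F(x)$, the inclusion (1.3) with $x_k=x$ and $V_k=V$ has exactly one solution $y\in\mathbb B_\varepsilon(x^\star)$, and $\|y-x^\star\|\le\frac12\|x-x^\star\|$.*

*Call these pairs $(x,y)$ the steps. The function*
$$\omega(t)=\sup\{\|y-x^\star\|:(x,y)\text{ is a step},\ \|x-x^\star\|\le t\}$$
*either vanishes for small $t$, or equals $ct^q(1+o(1))$ with $c>0$ and $q>1$ rational. In both cases $\rho\ge q$.*

*Proof.* Put $f=F+H$ and $T=V+[g_1(x),g_2(x);H]$. The inclusion for $y$ is
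$$w\in f(x^\star)+T(y-x^\star)+G(y),\qquad w=f(x^\star)-f(x)+T(x-x^\star).$$
As $x\to x^\star$, the matrix $T$ approaches the compact set $\partial^\circ F(x^\star)+H'(x^\star)$. Strong regularity is stable under small linear perturbations [10, 20]. A finite covering of this compact set therefore gives a unique solution in a fixed ball, with $\|y-x^\star\|\le C\|w\|$.

By ($\mathcal P0$) and Lemma 2(2), $w=o(\|x-x^\star\|)$. Hence $\omega(t)=o(t)$. The function $\omega$ is globally subanalytic, so Lemma 2(1) applies. If $q$ is finite, then $L_{k+1}\ge qL_k-C$ along every convergent sequence, which gives $\rho\ge q$. If $q$ is infinite, the sequences terminate. $\square$

*Proof of Theorem 5.* (a) Take $x^\star=0$. On each side of $0$ the function $F$ is analytic near $0$, so the step is a subanalytic function of $x$. On each side it is zero or equals $c_\pm|x|^{q_\pm}(1+o(1))$, with rational $q_\pm>1$. A sequence that does not terminate eventually stays on one side or alternates. Its order is $q_+$, $q_-$ or $\sqrt{q_+q_-}$.

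Conversely, write $\rho^2=q_+q_-$ with rationals $q_\pm>1$. Let $F(x)=x-x^{q_+}$ for $x\ge0$ and $F(x)=x+|x|^{q_-}$ for $x\le0$. The Newton iterates alternate in sign and have order $\rho$.

(b) It suffices to treat $n=2$, since we may append the equations $x_i=0$. Choose an integer $\bar q>\rho$ and $\alpha\in(0,1]$ with $\Theta(\alpha)=\rho$. Identify $\mathbb R^2$ with $\mathbb C$, and put
$$\zeta=\frac{3+4i}{5},\qquad \chi(z)=(\cos\arg z-\cos\pi\alpha)_+^2,$$

$$F(z)=z+\zeta z\big(\chi(z)|z|^{q-1}+|z|^{\bar q-1}\big),\qquad F(0)=0.\tag{3.2}$$

This map is semialgebraic and $C^1$, with $F'(z)=I+O(|z|^{q-1})$ as $z\to0$. By Euler's identity, the Newton iterate $z^+=F'(z)^{-1}(F'(z)z-F(z))$ is

$$z^+=\big((q-1)\chi(z)|z|^{q-1}+(\bar q-1)|z|^{\bar q-1}\big)F'(z)^{-1}(\zeta z).\tag{3.3}$$

Thus the one-step order is $q$, and $z^+\ne0$ for small $z\ne0$. Also
$$\arg z_{k+1}=\arg z_k+\arg\zeta+O(|z_k|^{q-1})\pmod{2\pi}.$$
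The errors are summable. The number $\zeta$ is not an algebraic integer, so it is not a root of unity. Hence $\arg z_k$ is equidistributed.

By (3.3), the ratio $L_{k+1}/L_k$ lies in $[q-o(1),\bar q+o(1)]$. It is $\bar q+o(1)$ when $\chi(z_k)=0$. For any fixed $\eta>0$, it is $q+o(1)$ when $\chi(z_k)\ge\eta$. The arcs $\{\chi=0\}$ and $\{\chi\ge\eta\}$ have normalized lengths $1-\alpha$ and, as $\eta\to0$, a length tending to $\alpha$. Therefore
$$\frac1k\log L_k\longrightarrow\alpha\log q+(1-\alpha)\log\bar q=\log\rho.\qquad\square$$

## 4. A finer analysis for rational coefficients

The example (3.2) contains one arbitrary real coefficient. We now consider problems *over $\mathbb Q$*, meaning that $x^\star$ is rational and all the maps in ($\mathcal P1$) are over $\mathbb Q$.

For such problems the one-step order is computable. Indeed, "$\omega$ vanishes near $0$" and "$\omega(t)/t^p$ has a finite nonzero limit" are first-order statements for each rational $p$, with the radii in Proposition 6 quantified as sufficiently small. One tests them in turn. The R-order behaves very differently.

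**Theorem 7.** *For a real number $\rho>1$, the following are equivalent.*

*(a) $\rho$ is the R-order of (1.3) for a regular problem over $\mathbb Q$, in some dimension.*

*(b) $\rho$ is a $\Pi^1_1$ number.*

*(c) For every rational $q\in(1,\rho]$ there is a $C^1$ map $F:\mathbb R^3\to\mathbb R^3$ over $\mathbb Q$, with $F(0)=0$ and $F'(0)=I$, for which (1.4) has one-step order $q$ and R-order $\rho$.*

*In (c), $F'$ can be taken Lipschitz near $0$ if $q\ge2$. If $q$ is an integer, $F$ can instead be taken continuous and piecewise polynomial, with $\partial^\circ F(0)=\{I\}$.*

*If (b) holds and $\rho\ge3$, then $\rho$ is also the R-order at $0$ of Josephy's method for a problem (1.1), in some dimension. Here $f$ is a polynomial map with integer coefficients, $f(0)=0$, and $f'(0)$ is positive definite.*

The R-order can be governed by exceptional starting points. The next theorem describes the orders seen on open sets.

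**Theorem 8.** *A real number $\rho>1$ is limit computable if and only if, for some regular problem over $\mathbb Q$, all sequences of steps starting in some nonempty open set have exact order $\rho$.*

*In that case the map $F$ of Theorem 7(c) can be chosen so that this holds at all sufficiently small points of an open cone with vertex $0$.*

**Corollary 9.** *Fix integers $2\le q<\bar q$. Consider continuous piecewise polynomial maps $F:\mathbb R^3\to\mathbb R^3$ over $\mathbb Q$, with $F(0)=0$ and $\partial^\circ F(0)=\{I\}$, for which the R-order of (1.4) is known to be $q$ or $\bar q$. Deciding whether it is $\bar q$ is $\Pi^1_1$-hard. In particular, no algorithm decides it.*

The proofs use three propositions, for which we first fix some notation.

**Machines.** A *machine* has finitely many states and two stacks, called left and right. A stack is an infinite sequence of digits from $\{0,\dots,B-1\}$, written with its top first.

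An instruction applies to one triple consisting of a state and the two top digits. It sets a new state and replaces each top digit by a word of length at most two. At most one instruction applies to each triple, and the machine halts if none does. Each instruction is labelled *slow* or *fast*, and at least one is slow.

A *run* is an infinite computation, started in any state with any two stacks, neither of which ends in $000\cdots$. If $N_k$ of its first $k$ instructions are slow, its *density* is $\limsup N_k/k$.

A run is *moderate* if there is a polynomial $z$ such that, at every time $k$ and in both stacks:

- the digit below the top is not $B-1$;
- at least one of the $z(k)$ digits below the top is nonzero.

**Cones.** By recording the parity of time in the state, we may assume that every instruction changes the state. Number the states by positive integers. Represent state $i$, with stacks whose base-$B$ values are $a,b\in(0,1]$, by the point
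$$\theta=B^{-2i}(1+a,\,1+b).$$
Suppose that instruction $j$ applies to $(i,d,e)$. Let $R_j$ be the open square of those $\theta$ with $0<Ba-d<1$ and $0<Bb-e<1$. These squares are disjoint.

Replacing the digit $d$ by a word $w$ changes $a$ to
$$\operatorname{val}(w)+B^{-|w|}(Ba-d).$$
So the instruction acts on each coordinate of $\theta$ by a rational affine map. If the new state is $i'$, the slope is $B^{2(i-i')+1-|w|}$, which differs from $1$. Each of these two maps therefore has a rational fixed point.

It follows that the induced linear map on vectors $t(1,\theta)\in\mathbb R^3$ is diagonalizable over $\mathbb Q$, with positive eigenvalues. Multiply it by a positive integer to obtain a matrix $A_j$ with positive integer eigenvalues. The cone
$$C_j=\{t(1,\theta):t>0,\ \theta\in R_j\}$$
is given by four inequalities $\lambda_{j1},\dots,\lambda_{j4}>0$, with rational linear forms $\lambda_{jl}$. Both $C_j$ and $A_jC_j$ lie in the positive orthant.

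**Weights.** Fix rationals $1<q<\bar q$. Put $q_j=q$ for slow instructions and $q_j=\bar q$ for fast ones. Let $\mu_j=0$ outside $C_j$. On $C_j$ use one of the formulas

$$\mu_j=t^{\,q_j-9}(\lambda_{j1}\lambda_{j2}\lambda_{j3}\lambda_{j4})^2,\qquad\text{or}\qquad\mu_j=\big(\min_l\lambda_{jl}\big)^{q_j-1}.\tag{4.1}$$

The second is used only when $q$ and $\bar q$ are integers. In both cases $\mu_j$ is positively homogeneous of degree $q_j-1$ and locally Lipschitz away from $0$. On $R_j$, the function $\mu_j(1,\theta)$ is bounded, and is at least a constant times a power of $\operatorname{dist}(\theta,\partial R_j)$.

Since $A_j$ is diagonalizable over $\mathbb Q$ with positive integer eigenvalues, $(1+\mu)^{A_j}$ is a polynomial in $\mu$ with rational matrix coefficients. Define

$$F(x)=x+\sum_j\Big((1+\mu_j(x))^{A_j}-I\Big)x.\tag{4.2}$$

With the first formula in (4.1), $F$ is $C^1$, and $F'$ is Lipschitz near $0$ if $q\ge2$. With the second, $F$ is continuous and piecewise polynomial. In both cases $F$ is over $\mathbb Q$, and every $V\in\partial^\circ F(x)$ equals $I+O(\|x\|^{q-1})$ as $x\to0$. So the equation $F=0$ is regular at $0$.

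**Proposition 10.** *For small $x$ and any choice of Jacobian, the Newton iterate of (4.2) satisfies*

$$x^+=\kappa\,\mu_j(x)A_jx\quad\text{if }x\in C_j,\qquad x^+=0\quad\text{if }x\notin\textstyle\bigcup_jC_j,\tag{4.3}$$

*where the scalar $\kappa$ lies between two positive constants. In particular, the one-step order is $q$.*

*Proof.* Let $x\in C_j$, and write $A=A_j$, $\mu=\mu_j(x)$ and $M=(1+\mu)^A$. Then $F(x)=Mx$. By the chain rule, every Clarke Jacobian at $x$ has the form
$$Vh=Mh+\frac{\langle\xi,h\rangle}{1+\mu}\,MAx,\qquad\xi\in\partial^\circ\mu_j(x).$$
Homogeneity gives $\langle\xi,x\rangle=(q_j-1)\mu$ and $\|\xi\|\le C\|x\|^{q_j-2}$.

Substitute $x^+=cAx$ in the Newton equation $V(x-x^+)=Mx$. The terms $Mx$ cancel, and all the remaining terms are multiples of $MAx$. The equation holds for

$$c=\frac{(q_j-1)\mu}{1+\mu+\langle\xi,Ax\rangle}.\tag{4.4}$$

The denominator tends to $1$ as $x\to0$. Since $V$ is invertible, this proves the first formula.

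At any point $y$ where $F$ is differentiable, differentiation along the ray gives
$$F'(y)y-F(y)=O\Big(\|y\|\sum_j\mu_j(y)\Big).$$
If $x$ lies in no cone, the right side tends to $0$ as $y\to x$. Hence $Vx=F(x)$ for every $V\in\partial^\circ F(x)$, and $x^+=0$.

Finally, $\|x^+\|\le C\|x\|^q$ near $0$, and $\|x^+\|\asymp\|x\|^q$ along any ray in a slow cone. $\square$

Thus the directions of the iterates follow the machine without error.

**Proposition 11.** *Consider any iteration that satisfies (4.3) near $0$.*

*(a) A sequence that converges to $0$ without terminating eventually follows a run. If that run has density $D$, the order of the sequence is at least $\Theta(D)$.*

*(b) There is $t_0>0$ with the following property. If $\theta_0$ represents the start of a moderate run and $0<t<t_0$, then every sequence starting at $t(1,\theta_0)$ follows this run, and*
$$L_k\asymp q^{N_k}\,\bar q^{\,k-N_k}.$$
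*Its order is therefore $\Theta(D)$, and it is exact if $N_k/k$ converges.*

*Proof.* In (a), discard finitely many terms. Then $x_k=t_k(1,\theta_k)$ with $\theta_k\in R_{j_k}$ for every $k$. Expand the two stack values of $\theta_0$ in base $B$, choosing the expansions that do not end in zeros. The affine maps act on these expansions exactly as the instructions do. So $(j_k)$ is the instruction sequence of a run.

In (b), moderation gives $B^{-z(k)}\le Ba-d\le1-1/B$ at time $k$, and the same for the other stack. Hence the point $\theta_k$ representing the run lies in $R_{j_k}$, at distance at least $cB^{-z(k)}$ from the boundary. By (4.3), the sequence follows the run and tends to $0$, provided $t_0$ is small.

In both cases (4.3) gives
$$L_{k+1}=q_{j_k}L_k+\log\frac1{\mu_{j_k}(1,\theta_k)}+O(1).$$
Put $\Pi_k=q^{N_k}\bar q^{\,k-N_k}$, so that $\Pi_k\ge q^k$. Divide by $\Pi_{k+1}$ and sum. Since the weights are bounded above,
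$$\frac{L_k}{\Pi_k}\ge L_0-C\sum_{i\ge1}q^{-i}\ge1$$
when $L_0$ is large. For a moderate run we also get
$$\frac{L_k}{\Pi_k}\le L_0+C\sum_{i\ge0}(1+z(i))\,q^{-i}<\infty.$$
It remains to note that $\Pi_k^{1/k}=\Theta(N_k/k)$. $\square$

We must now prescribe the largest density of a run. This requires control over all starting configurations, including meaningless ones.

**Proposition 12.** *Let $\alpha\in[0,1]$.*

*(a) Let $(\mathcal T_r)$, for rational $r\in(0,1)$, be a decidable family of trees such that $\mathcal T_r$ has an infinite branch exactly when $r<\alpha$. From its decision procedure one can compute a machine all of whose runs have density at most $\alpha$, and which has moderate runs of density arbitrarily close to $\alpha$.*

*(b) If $\alpha$ is limit computable, there is a machine all of whose runs have density at most $\alpha$, with the following further property. There are a state and two finite words such that every choice of stacks beginning with these words, and not ending in zeros, gives a moderate run with $N_k/k\to\alpha$.*

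*Proof.* Both machines work in rounds. A round begins in a state START, performs a preparation using only fast instructions, and then enters the following loop at the state LOOP.

| State | Action |
|---|---|
| LOOP | If the right top is 0, replace it by 2 and go to OUT₁. Otherwise delete it and go to START. |
| OUT₁ | While the left top is 1, move it to the right stack. At a 0, go to OUT₀. |
| OUT₀ | While the left top is 0, move it to the right stack (**slow**). At a 2, go to BACK₀. |
| BACK₀ | While the right top is 0, move it to the left stack (**slow**). At a 1, go to BACK₁. |
| BACK₁ | While the right top is 1, move it to the left stack. At a 2, delete it and go to LOOP. |

In all other cases the loop halts. The two marked moves are the only slow instructions.

A completed passage from LOOP to LOOP restores the left stack and removes one 0 from the right stack. If the left stack begins with $1^u0^v2$, where $u,v\ge1$, the passage takes $2u+2v+5$ steps, of which $2v$ are slow.

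*Claim. A run with infinitely many slow steps visits START infinitely often.*

Otherwise it eventually stays in the loop, since the only exit is to START. It cannot stay forever in OUT₀ or BACK₀, because no stack ends in zeros. It cannot stay forever in OUT₁ or BACK₁, because those steps are fast. So it completes infinitely many passages. Each removes a 0 from the right stack, which must then consist of zeros. This contradiction proves the claim.

The preparations below are ordinary computations on finite words. They use the tops of the stacks as workspace, behind separators of their own, and leave the deeper digits untouched. Codes $\langle\cdot\rangle$ are words in the digits 1 and 3. We take $B$ so large that the digit $B-1$ is never introduced.

*Part (a).* The preparation has three stages.

1. Delete the left stack down to and including the first 2. Then read and remove a word $\langle r,\sigma\rangle2$, where $r\in(0,1)$ is rational and $\sigma$ is a finite sequence. Halt if the word is malformed.
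2. Read and remove a word $1^m2$ from the right stack, halting if another digit intervenes. Append $m$ to $\sigma$, obtaining $\sigma'$. Halt unless $\sigma'\in\mathcal T_r$.
3. Write $r=v_0/(u_0+v_0)$ in lowest terms. Put $u=hu_0$ and $v=hv_0$, where $h$ is the length of $\sigma'$. Leave $1^u0^v2\langle r,\sigma'\rangle2$ on the left stack, spending at least $u$ steps to do so. Finally delete two digits from the right stack and go to LOOP.

A run with finitely many slow steps has density $0$. For any other run, the claim shows that from some time on it consists of completed rounds. These rounds have the same $r$ and build ever longer sequences in $\mathcal T_r$, each extending the last. So $\mathcal T_r$ has an infinite branch, and $r<\alpha$.

Within one of these rounds, consider the *excess*: the number of slow steps minus $r$ times the number of steps. The preparation contributes at most $-ru$. Since $v=r(u+v)$, a full passage contributes at most $0$. An initial part of a passage contributes at most
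$$2v-r(u+2v)=ru.$$
The excess is therefore never positive, and the density is at most $r<\alpha$.

Conversely, let $0<r<\alpha$, and let $(m_1,m_2,\dots)$ be a branch of $\mathcal T_r$. Begin in START with left stack $2\langle r,\emptyset\rangle2\,111\cdots$. Let the right stack be the concatenation of the words
$$1^{m_h}\,2\,1\,1\,0^{J_h}\,1,\qquad h=1,2,\dots$$
Let $k_h$ be the time at which round $h$ first reaches LOOP. It does not depend on $J_h$ or on later words, so we may define $J_h=k_h^2$ recursively. At the end of round $h$, the proportion of slow steps is at least
$$\frac{2vJ_h}{k_h+J_h(2u+2v+5)+1}.$$
This tends to $r$, since $u+v\ge h$.

This run is moderate. The digit $B-1$ never occurs. By time $k$ the machine has written at most $2k$ digits on each stack. The block $0^{J_h}$ cannot lie directly below the top before time $k_h-1$. So the number of consecutive zeros below a top is $O(k^2)$.

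If $\alpha=0$, begin in START with both stacks equal to $111\cdots$. This run stays in stage 1 forever, and is moderate with density $0$.

*Part (b).* Let $\alpha$ be the limit of a computable sequence of rationals in $[0,1]$. In stage 1, read an integer $h\ge2$, coded in binary, in place of $(r,\sigma)$. Replace stages 2 and 3 by the following.

Run a program listing the sequence for $\lfloor\log_2h\rfloor$ steps. Let $r_h$ be the last term completed, or $1/2$ if there is none. Choose $u,v\ge1$ with $u+v=h$ and $|v-r_hh|\le1$. Leave $1^u0^v2\langle h+1\rangle2$ on the left stack, put $0^h1$ on the right stack, and go to LOOP.

The arithmetic takes time polynomial in $\log h$. Each of the $O(h)$ digits can be written in $O(\log h)$ steps, by keeping a binary counter on the opposite stack. So after the first round the preparation takes $O(h\log h)$ steps.

The loop takes $h(2h+5)+1$ steps, of which $2vh$ are slow, and $v/h\to\alpha$. The length of a round is negligible compared with the total length of the preceding rounds. Hence $N_k/k\to\alpha$ for every run that visits START infinitely often. By the claim, all other runs have density $0$.

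Finally, begin in START with stacks beginning with $2\langle2\rangle2\,11$ and $11$. The two final digits of these words are never removed. So the computation does not depend on what lies below them. At most $O(k)$ consecutive zeros follow a top at time $k$, and the run is moderate. $\square$

*Proof of Theorem 7.* Clearly (c) implies (a).

Assume (a). The set of steps is over $\mathbb Q$. A rational $p$ exceeds $\rho$ exactly when there are a sequence of steps $(x_k)$ and a rational $p'\in(1,p)$ such that
$$\|x_k-x^\star\|\ge\exp(-p'^{\,k})\quad\text{for infinitely many }k.$$
Code the sequence by rational approximations of its terms. The conditions on it then involve only quantifiers over integers. So $\{p\in\mathbb Q:p>\rho\}$ is $\Sigma^1_1$, which is (b).

Assume (b), and fix a rational $q\in(1,\rho]$. Choose an integer $\bar q>\rho$ and $\alpha\in(0,1]$ with $\Theta(\alpha)=\rho$. A rational $r\in(0,1)$ is less than $\alpha$ exactly when $\rho<p<\Theta(r)$ for some rational $p$. These $r$ therefore form a $\Sigma^1_1$ set.

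Lemma 4 and Proposition 12(a) provide a machine. By Propositions 10 and 11, the corresponding map (4.2) has one-step order $q$ and R-order $\Theta(\alpha)=\rho$. This proves (c), and the two formulas in (4.1) give the stated variants.

It remains to construct the complementarity problem. Use the same machine with $q=3$. For $y\ge0$ we have
$$\min\{y,\lambda\}_+=\big(y-(y-\lambda)_+\big)_+.$$
So all the functions $(\min_l\lambda_{jl})_+$ occur among the coordinates of the unique solution $s=S(x)$ of a system
$$s=(Kx+K's)_+,$$
where $K,K'$ are rational and $K'$ is strictly lower triangular.

Rescale the $i$-th coordinate of $s$ by $\eta^i$, with $\eta>0$ small and rational. We may then assume that $\|K\|,\|K'\|\le1/4$. Each instruction $j$ has a coordinate $S_{i(j)}$ that is a positive multiple of $(\min_l\lambda_{jl})_+$. Put $\mu_j=S_{i(j)}^{\,q_j-1}$ and

$$f(x,s)=\Big(x+\sum_j\big((1+s_{i(j)}^{\,q_j-1})^{A_j}-I\big)x,\ \ s-Kx-K's\Big).\tag{4.5}$$

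This map is polynomial, $f(0)=0$, and $f'(0)$ is positive definite. The problem is therefore regular, and each linearized problem near $0$ has a unique solution. The second block of $f$ is linear, so every iterate after the starting point has the form $(x,S(x))$. Its norm is comparable to $\|x\|$.

Linearize at such a point. Because $q_j\ge3$, the terms with $s_{i(j)}=0$ contribute nothing. If $x$ lies in no cone, the next iterate is thus $0$.

If $x\in C_j$, write $\sigma=s_{i(j)}$, $\mu=\sigma^{q_j-1}$ and $M=(1+\mu)^{A_j}$. The first block of the linearization, evaluated at $(x^+,s^+)$, is
$$Mx^++\frac{(q_j-1)\sigma^{q_j-2}(s^+_{i(j)}-\sigma)}{1+\mu}\,MA_jx.$$
It vanishes at $x^+=cA_jx$ and $s^+=S(x^+)$, where
$$c=\frac{(q_j-1)\mu}{1+\mu+(q_j-1)\sigma^{q_j-2}S_{i(j)}(A_jx)}>0.$$
Since $x^+\ge0$, this point solves the linearized problem. Hence (4.3) holds, and Proposition 11 gives R-order $\rho$. Multiplying $f$ by a positive integer clears the denominators without changing the iteration. $\square$

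*Proof of Theorem 8.* Suppose that the open set exists. Choose a rational starting point in it, and at each step compute an algebraic successor. The numbers $L_k^{1/k}$ are then uniformly computable for large $k$, and they converge to $\rho$. So $\rho$ is limit computable.

Conversely, if $\rho$ is limit computable, so is $\alpha=\Theta^{-1}(\rho)$. Use the machine of Proposition 12(b). The configurations beginning with its two words represent a set that contains an open rectangle. Propositions 10 and 11 give R-order $\rho$, and exact order $\rho$ at all small points of the cone over this rectangle. $\square$

*Proof of Corollary 9.* Given a decidable tree $\mathcal T$, apply Proposition 12(a) with $\mathcal T_r=\mathcal T$ for all $r$. Then $\alpha=1$ if $\mathcal T$ has an infinite branch, and $\alpha=0$ otherwise. The piecewise polynomial map (4.2) can be computed from the decision procedure for $\mathcal T$. Its R-order is $q$ in the first case and $\bar q$ in the second. Lemma 4 gives the assertion. $\square$

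Finally, we show that the full range of values in Theorem 7 needs either a nonanalytic $F$ or a constraint $G$. The argument is a standard one from potential theory.

**Proposition 13.** *Let $F$ be real analytic near a root $0$, with $F'(0)$ invertible. For small $r>0$, let $m_k$ be the maximum of $\|x_k\|$ over the Newton sequences starting in $\mathbb B_r(0)$. Then*
$$\rho=\liminf_{k\to\infty}\big(\log(1/m_k)\big)^{1/k},$$
*and almost every starting point in $\mathbb B_r(0)$ gives a sequence of order $\rho$.*

*Proof.* Every sequence starting in the ball has at least the displayed order. We may assume that all $m_k>0$.

If $\varphi\le0$ is subharmonic on the unit disc, then

$$\int_{-1/2}^{1/2}|\varphi(t)|\,dt\le C|\varphi(0)|.\tag{4.6}$$

By the Riesz decomposition [19], it suffices to check this for positive harmonic functions and for Green functions. Harnack's inequality covers the former, and also the Green functions with pole of modulus at least $3/4$. For the other poles, the integral is uniformly bounded and the value at $0$ is at least $\log(4/3)$.

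For small $r<1/5$, the Newton map $\mathcal N$ extends holomorphically to the complex ball of radius $5r$ and maps it into itself. Thus $\varphi_k=\log\|\mathcal N^k\|$ is plurisubharmonic and negative there. Let $y\in\mathbb B_r(0)$ be a point where $m_k$ is attained. Apply (4.6) to $t\mapsto\varphi_k(y+4rte)$ for real unit vectors $e$, and integrate in polar coordinates. This gives
$$\int_{\mathbb B_r(0)}|\varphi_k|\le C\log(1/m_k).$$
By Markov's inequality and the Borel–Cantelli lemma, almost every starting point satisfies $L_k\le k^2\log(1/m_k)$ for all large $k$. $\square$

**Remark 14.** For a polynomial equation over $\mathbb Q$ and rational $r$, the numbers $m_k$ are computable. A finite R-order is then the lower limit of a computable sequence, and so is arithmetical. The number $3+\sum_{e\in\mathcal O}4^{-e}$ of Section 2 is therefore the R-order of a polynomial complementarity problem over $\mathbb Q$, but of no polynomial equation over $\mathbb Q$ at a simple root.

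## Conclusion

For strongly regular subanalytic inclusions, the rationality of the one-step exponent restricts the R-order arithmetically only in one variable. From two variables on, every real order greater than one occurs. With rational coefficients and at least three variables, the orders are exactly the $\Pi^1_1$ numbers greater than one, and they cannot be computed from the data.

Two cases are not settled here. We have not determined the orders of planar problems with rational coefficients. Nor have we determined which orders between two and three occur for polynomial complementarity problems.
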